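# Percentile-Only Budget Pacing for Guaranteed Display Advertising under Unknown Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher selling guaranteed display (GD) contracts can forecast each campaign's score distribution far more easily than the way campaigns collide on the same requests. We ask what these per-campaign percentiles alone can guarantee when overlap and arrival order are adversarial and impressions cannot be taken back. If each request is eligible for at most $d$ campaigns, the optimal competitive ratio for fractional allocation is
$$\ln d-\ln\ln d-\ln\kappa+o(1),$$
where $\kappa$ is an explicit variational constant. This ratio does not depend on the range of the scores, the budgets or the horizon. For every individual score distribution, we give a formula that determines the optimal ratio up to an additive constant. With increasing hazard rates and sufficient supply, the worst case falls to $(1+o(1))\ln\ln d$. We also determine the cost of smooth delivery up to an additive constant, and the cost of nearly full delivery up to a constant factor.

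## 1 Introduction

Under a GD contract, a publisher owes an advertiser a fixed number of impressions from a targeted audience. It tries to choose impressions with high scores, such as predicted click-through rates, and to spread them evenly over time. The RCPacing system of Dai et al. (2023) does this in percentile space. It fits a separate score distribution to each campaign. Its initial dual variables ignore competition, and its initial throttling rates represent competition by a single global win rate.

This design rests on the marginal distributions, while its analysis assumes independent and identically distributed (IID) requests. Suppose that the percentiles are right and nothing else is known. How much of the offline optimum can still be secured? There are two difficulties:

- **Percentiles do not determine prices.** A campaign's best requests may be uncontested, or they may also be the best requests of many rivals. The same percentiles are consistent with very different optimal dual variables.
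- **Feedback can come too late.** Overlap can change while every marginal distribution stays fixed. Budget spent before the change cannot be recovered, and neither can requests declined before it.

To our knowledge, this question has not been studied. Existing adversarial guarantees either allow impressions to be discarded later or deteriorate without bound as the scores spread out. Our contributions are the following, with $d$ the largest number of campaigns eligible for one request.

- We define an index $\gamma$ from a campaign's percentiles, its budget and $d$. Our algorithm, POPacing, is $(\max_j\gamma_j+4)$-competitive. For **every** score distribution, no algorithm beats $\gamma-1$ on $d$ campaigns with that distribution.
- We determine the worst-case ratio up to an additive $O(1/\ln d)$. It is the solution $\omega$ of $\omega e^{\omega}=d/\kappa$.
- With increasing hazard rates and sufficient supply, the worst-case ratio is $(1+o(1))\ln\ln d$. This class contains the Beta distributions assumed by Dai et al.
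- Capping each period's delivery at $K$ times the even rate changes the optimal ratio to $\max\{\omega,\frac12\sqrt{d/K}\}+O(1)$. Requiring a delivery rate of $1-\varepsilon$ changes it to $\Theta(\varepsilon^{-1}\ln(1+\varepsilon d))$.

## 2 Related Work

Budget pacing is usually carried out by throttling (Agarwal et al. 2014; Xu et al. 2015) or by adjusting dual prices (Balseiro, Lu, and Mirrokni 2020). Dai et al. (2023) combine the two. With IID requests and large budgets, nearly optimal allocation is possible even for an unknown distribution (Devanur et al. 2019). Those IID guarantees need the joint distribution to be stable, which is much stronger than stability of the marginals.

For adversarial arrivals, Feldman et al. (2009) obtain the ratio $e/(e-1)$ with large budgets and free disposal. Without disposal, no bounded ratio is possible in general. Ball and Queyranne (2009) and Ma and Simchi-Levi (2020) find tight ratios when the *set* of possible scores is known, for one and for many resources respectively. For the set $\{1,2,4,\dots,2^k\}$, these ratios are at least $1+k/2$. We show that knowing the multiplicities as well gives a bound independent of $k$. Degree information has also been used in matching and budgeted allocation (Naor and Wajc 2018; Aamand, Chen, and Indyk 2022), where constant ratios are available without it.

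Our information model is known elsewhere as *frequency predictions*. Im et al. (2021) study it for a single knapsack. Neoh, Peters, and Teh (2026) give each agent's multiset of values to an online fair division algorithm, and show that offline share guarantees can be met online. A share depends only on the agent's own multiset. Our benchmark is the realized optimum, which also depends on the unknown overlap.

POPacing builds on two existing ideas. One is to spend just enough to keep up with a benchmark, as in one-way trading (El-Yaniv et al. 2001), CR-Pursuit (Lin et al. 2019) and its extension to several inventories (Lin et al. 2022). The other is to set aside an equal part of each item for each agent, which Banerjee et al. (2022) use to obtain logarithmic ratios for Nash welfare. Our lower bounds adapt the increasing-price inputs of one-way trading. The new obstacle is that the adversary cannot stop early, because every announced score must eventually appear.

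## 3 Preliminaries

### Problem Formulation

There are $M$ campaigns with integer budgets $B_j\ge1$. Request $t$ reveals scores $v_{tj}\ge0$, where a zero means that campaign $j$ is ineligible. The algorithm irrevocably gives fractions $x_{tj}\ge0$ of the request to eligible campaigns. As in Dai et al., the offline problem is
$$\mathrm{OPT}=\max\sum_{t,j}v_{tj}x_{tj}\qquad\text{s.t.}\qquad\sum_jx_{tj}\le1,\quad\sum_tx_{tj}\le B_j .$$

The **profile** of a campaign is its budget $B$ together with the sorted list $h_1\ge\dots\ge h_N>0$ of its positive scores. This is the same information as its budget, audience size and percentile function. A possibly randomized algorithm is **$\Gamma$-competitive** if $\Gamma\,\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}$ on every input with the announced profiles.

### Integral Allocation

Alaei (2014) proves the following. Suppose that probabilities $x_t$ with $\sum_tx_t\le B$ are fixed in advance and revealed online, and that item $t$ is active independently with probability $x_t$. Then an online rule accepts at most $B$ items and accepts each item, given that it is active, with probability at least $1-1/\sqrt{B+3}$.

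Offer request $t$ to one campaign, choosing $j$ with probability $x_{tj}$, and apply this rule within each campaign. The upper bounds of Theorems 1–3 then hold for indivisible impressions after multiplication by $1+O((\min_jB_j)^{-1/2})$, a factor that never exceeds 2. The lower bounds apply to indivisible impressions directly.

## 4 Motivation

### Assumptions

- **Known percentiles.** The algorithm knows every profile. It knows neither the arrival order nor which scores occur in the same request. Theorem 1(c) weakens this knowledge.
- **Bounded overlap.** Each request is eligible for at most $d$ campaigns, where $d\ge2$ is known. One may always take $d=M$.

### Motivation

Consider $d$ campaigns with budget 1 and scores $1,L,\dots,L^{k-1}$, where $L$ is large and $L^k\le d$. Call a request **private** if only one campaign is eligible for it, and **shared** if all $d$ campaigns give it the same positive score.

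Let the scores arrive in increasing order, privately up to some level $L^i$ and shared afterwards. The profiles do not depend on $i$. The optimum is about $dL^i$, and the shared requests contribute almost nothing to it. Since $i$ is unknown, the algorithm must divide its budgets among all $k$ levels, which costs a factor of order $\log d$.

Sharing, however, can dilute a score by at most a factor $d$. Each campaign can therefore secure some value whatever its rivals do. That value pays for ignoring all scores below a floor, and only the levels above the floor need to be hedged.

## 5 Percentile-Only Pacing Algorithm

### Floor and Index

For a profile, let $W(u)$ be the sum of the $B$ largest scores that are at most $u$, or of all such scores if there are fewer than $B$. Define
$$\Lambda(p)=\frac1B\int_p^\infty\frac{W(u)}{u^2}\,du,\qquad P(a)=\max_{1\le k\le N}\min\Big\{h_k,\ \frac aB\sum_{r\le k}h_r\Big\}.$$
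The function $P$ gives the floor, and $\Lambda(p)$ measures how many score levels lie above $p$. Both are continuous, $P$ is nondecreasing, and $\Lambda$ is positive, bounded and nonincreasing. The **index** of the profile is therefore well defined as the unique positive solution of
$$\gamma=\Lambda\big(P(\gamma/d)\big).$$

### Reserved Traffic

The algorithm has parameters $\Gamma>1$ and $\beta\in[1/\Gamma,1)$. Put
$$\theta=\frac{1-\beta}{d},\qquad a=\Gamma\theta,\qquad p_j=P_j(a).$$
Campaign $j$ receives a fraction $\theta\chi_j(v_{tj})$ of request $t$ without competing for it. Here $\chi_j$ equals 1 above $p_j$ and 0 below $p_j$. The value $\chi_j(p_j)\in[0,1]$ is chosen so that
$$a\sum_t\chi_j(v_{tj})\,v_{tj}=B_jp_j. \tag{1}$$
Lemma 1 shows that this choice exists. It depends only on the profile.

### Contested Traffic

A fraction $\beta$ of each request is allocated at a clearing price. Campaign $j$ keeps a **ledger** of $B_j$ slots, which hold the best scores it has seen net of those prices. The smallest slot value $m_j$ acts as its dual variable. At price $s\ge0$, its demand is
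$$y_j(s)=\begin{cases}\dfrac{v_{tj}-m_j-s}{\Gamma v_{tj}-s/\beta}&\text{if }s<v_{tj}-m_j,\\[2mm]0&\text{otherwise.}\end{cases}\tag{2}$$
Since $1/\beta\le\Gamma$ and $m_j>0$, the denominator is positive and the demand is continuous and nonincreasing.

**Algorithm 1: POPacing**

1. Compute $p_j$ and $\chi_j$. Set all $B_j$ slots of ledger $j$ to $p_j$.
2. For each request $t$:
   1. Find the least $s_t\ge0$ with $\sum_jy_j(s_t)\le\beta$, and set $y_{tj}=y_j(s_t)$.
   2. Allocate $x_{tj}=\theta\chi_j(v_{tj})+y_{tj}$.
   3. Raise one smallest slot of each ledger $j$ by $\Delta_{tj}=(v_{tj}-s_t-m_j)^+$.

The algorithm always collects at least $\mathrm{OPT}/\Gamma$ (Proposition 1). It never checks a budget, so the remaining task is to determine which values of $\Gamma$ keep it feasible.

## 6 Theoretical Results

### Evaluation Metrics

Besides total score, we consider worst-case versions of the two other criteria of Dai et al.

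- **Smoothness.** An input is *stationary* if the horizon consists of $n$ known periods and each campaign has the same list of scores in every period. A *speed cap* $K\ge1$ limits campaign $j$ to $KB_j/n$ impressions per period.
- **Delivery rate.** Every campaign must always receive at least $(1-\varepsilon)B_j$ impressions. Here we assume *sufficient supply*, $N_j\ge dB_j$, which makes full delivery possible under any overlap.

### Baseline Method

Giving each campaign a fraction $1/d$ of each of its $dB_j$ best requests is feasible. It collects at least $1/d$ of the sum of every campaign's $B_j$ best scores, so it is $d$-competitive. With sufficient supply, it also delivers in full.

### Evaluation Results

Let $\kappa$ be the constant of Definition 1 in the appendix. Put $\sigma=\frac12\sqrt{d/K}$, and let $\omega$ solve $\omega e^\omega=d/\kappa$. The upper bounds involving $\omega$ hold for all sufficiently large $d$.

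| Setting | Lower bound | Upper bound | Theorem |
|---|---|---|---|
| Campaigns with a given profile | $\gamma-1$ | $\gamma+4$ | 1 |
| Arbitrary profiles | $\omega$ | $\omega+2/\omega$ | 2 |
| Increasing hazard rate, sufficient supply | $\ln\ln d-\ln\ln\ln d-O(1)$ | $\ln\ln d+O(1)$ | 3 |
| Stationary, speed cap $K$ | $\max\{\omega-10,\sigma\}$ | $\max\{\omega+2/\omega,\sigma+1\}$ | 4 |
| Delivery rate $1-\varepsilon$ | $\frac{\ln(1+\varepsilon d)}{8\varepsilon}$ | $\min\{d,\frac{4+\ln(1+\varepsilon d)}{\varepsilon}\}$ | 5 |

The bound $\omega-10$ in the fourth row does not use the speed cap. Thus drift in the overlap alone, with percentiles that are exact in every period, is as harmful as an adversarial order up to an additive constant. The same row shows that the costs of unknown competition and of smoothness combine by taking their maximum.

A numerical evaluation gives $\kappa\approx6.0$. No proof uses this value.

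## 7 Conclusion

Per-campaign percentiles reduce an unbounded competitive ratio to one that is logarithmic in the overlap, and doubly logarithmic for increasing hazard rates with sufficient supply. The other GD requirements cost more in the worst case. A fixed speed cap costs order $\sqrt d$, and exact delivery costs exactly $d$.

Our profile-by-profile lower bound concerns markets of identical campaigns. A particular market of unequal campaigns may admit a better ratio than its largest index, and we leave that finer question open.

## Appendix: Theoretical Proofs

We drop the subscript $j$ when discussing one campaign. Inputs and periods can be padded with all-zero requests, so revealing their lengths does not affect the lower bounds.

### Definition 1

A sequence $b_0>b_1>\cdots>0$ is *admissible* if it is summable. Put $\phi(r)=r-1-\ln r\ge0$ and $D(b)=\sum_{i\ge1}\phi(b_i/b_{i-1})$. Define
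$$\ln\kappa=\inf_{b\text{ admissible}}\Big\{\ln\frac{\sum_{i\ge0}b_i}{b_0}+D(b)\Big\}.$$
Clearly $\kappa\ge1$, and Lemma 2(a) shows that $\kappa<\infty$. Let $\omega=\omega(d)>0$ solve $\omega+\ln\omega=\ln(d/\kappa)$. Then $\omega=\ln d-\ln\ln d-\ln\kappa+o(1)$.

### Lemma 1

*For any profile and any $a>0$, the following hold.*

*(a) The floor $p=P(a)$ is positive, and $a\sum_{h_r>p}h_r\le Bp\le a\sum_{h_r\ge p}h_r$.*

*(b) $P(a/2)\ge P(a)/2$.*

*(c) If $0<p\le p'$, then $\Lambda(p)\le\Lambda(p')+\ln(p'/p)$.*

*(d) If $W\le Bc$ everywhere and $0<p\le c$, then $\Lambda(p)\le1+\ln(c/p)$. In particular, $\Lambda(P(a))\le1+\ln(1+1/a)$.*

**Proof.** (a) Positivity is clear. An index $k$ attaining the maximum in $P(a)$ has $h_k\ge p$ and $a\sum_{r\le k}h_r\ge Bp$, which gives the right inequality. If the left one failed, the index $k=\#\{r:h_r>p\}$ would give $P(a)>p$.

(b) Halving $a$ at most halves each minimum in the definition of $P$.

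(c) This follows from $W(u)\le Bu$.

(d) Integrate $W(u)\le B\min\{u,c\}$. For $p=P(a)$, part (a) gives $W\le Bp+\sum_{h_r>p}h_r\le Bp(1+1/a)$. ∎

### Lemma 2

*(a) For $\ell>1$ and $\delta>0$, the sequence $b_i=(1+i\delta)^{-\ell}$ has $D(b)\le\ell^2\delta/2$.*

*(b) Let $b$ be admissible, and consider the list with $B$ copies of each of $b_0,\dots,b_k$. Then*
$$\Lambda(b_k)=1+\sum_{i=1}^k\Big(1-\frac{b_i}{b_{i-1}}\Big),\qquad\Lambda(p)-1\ge\ln\frac{b_0}{p}-D(b)\quad\text{for }p\ge b_k.$$

**Proof.** (a) We have $\phi(e^{-x})\le x^2/2$ for $x\ge0$, and $\ln(b_{i-1}/b_i)=\int_{i-1}^i\frac{\ell\delta}{1+\delta y}\,dy$. By Cauchy–Schwarz,
$$D(b)\le\frac12\int_0^\infty\frac{\ell^2\delta^2}{(1+\delta y)^2}\,dy=\frac{\ell^2\delta}{2}.$$

(b) The function $W$ equals $Bb_i$ on $[b_i,b_{i-1})$ and $Bb_0$ on $[b_0,\infty)$, which gives the formula. Since $1-r=-\ln r-\phi(r)$, it follows that $\Lambda(b_k)-1\ge\ln(b_0/b_k)-D(b)$. Now apply Lemma 1(c). ∎

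### Lemma 3

*For $k\ge0$, $0<z_0<\dots<z_k$ and $0<\delta\le1$,*
$$\sum_{i=1}^k\Big(1-\frac{z_{i-1}}{z_i}\Big)\le\ln\Big(\frac2\delta+\sum_{i=1}^k\frac{z_i}{z_0}\Big)-\ln\kappa+2\delta .$$

**Proof.** Scale so that $z_0=1$. Let $b$ be the admissible sequence
$$z_k,\ \dots,\ z_1,\ 1,\ (1+\delta)^{-2},\ (1+2\delta)^{-2},\ \dots$$
Its sum is at most $\sum_{i\ge1}z_i+1+1/\delta\le\sum_{i\ge1}z_i+2/\delta$. By Lemma 2(a),
$$D(b)\le\sum_{i=1}^k\phi\Big(\frac{z_{i-1}}{z_i}\Big)+2\delta=\ln z_k-\sum_{i=1}^k\Big(1-\frac{z_{i-1}}{z_i}\Big)+2\delta.$$
Substitute both bounds into $\ln\kappa\le\ln\sum_ib_i-\ln z_k+D(b)$. ∎

### Proposition 1

*POPacing satisfies $\sum_jx_{tj}\le1$ for every $t$, and $\Gamma\sum_{t,j}v_{tj}x_{tj}\ge\mathrm{OPT}$.*

**Proof.** The first claim follows from $d\theta+\beta=1$.

By (2), $y_{tj}(\Gamma v_{tj}-s_t/\beta)=\Delta_{tj}$ for every $j$. By continuity, either $s_t=0$ or $\sum_jy_{tj}=\beta$. In both cases,
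$$\Gamma\sum_jv_{tj}y_{tj}=s_t+\sum_j\Delta_{tj}.$$
Let $L_j=B_jp_j+\sum_t\Delta_{tj}$ be the final sum of ledger $j$. Summing over $t$ and adding (1) for every $j$ gives
$$\Gamma\sum_{t,j}v_{tj}x_{tj}=\sum_ts_t+\sum_jL_j.$$

By induction on $t$, ledger $j$ holds the $B_j$ largest numbers among $B_j$ copies of $p_j$ and the net scores $v_{tj}-s_t$ seen so far. All its entries are positive. Any feasible allocation $x^*$ has $0\le x^*_{tj}\le1$ and $\sum_tx^*_{tj}\le B_j$, so $\sum_t(v_{tj}-s_t)x^*_{tj}\le L_j$. Also $\sum_js_tx^*_{tj}\le s_t$. Hence $\mathrm{OPT}\le\sum_ts_t+\sum_jL_j$. ∎

### Proposition 2

*Each campaign's reserved traffic totals at most $B/\Gamma$. If $\beta\Gamma>1$, its contested traffic satisfies*
$$\sum_ty_t\le\frac{B\,\Lambda(p)}{\Gamma-1/\beta}.$$

**Proof.** By (1), the reserved traffic has total value $Bp/\Gamma$. All of its scores are at least $p$, which proves the first claim.

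If $\Delta_t>0$, then $v_t>p$ and $s_t<v_t$. Hence $y_t\le\Delta_t/((\Gamma-1/\beta)v_t)$.

Fix $u$. For each slot, consider the last request of score at most $u$ that raises it, if there is one. The slot's total increase up to and including that request is at most the request's score. Different slots have different last requests. Therefore $\sum_{t:v_t\le u}\Delta_t\le W(u)$, and
$$\sum_{t:\Delta_t>0}\frac{\Delta_t}{v_t}=\int_p^\infty\Big(\sum_{t:v_t\le u}\Delta_t\Big)\frac{du}{u^2}\le B\Lambda(p).\qquad∎$$

### Proposition 3

*Let $\beta=1/\Gamma$, so that $a=(\Gamma-1)/d$, and suppose that $a\le1$. Then for every profile,*
$$\sum_tx_t\le\frac B\Gamma\Big(\ln\frac1{\kappa a}+5a^{1/3}\Big).\tag{3}$$
*Consequently, there is an absolute constant $d_0$ such that all budgets are respected whenever $d\ge d_0$ and $\omega+2/\omega\le\Gamma\le d+1$.*

**Proof.** Put
$$\delta=a^{1/3},\qquad q=\frac p\delta\ge p,\qquad f=\frac a{Bp}\sum_{h_r>q}h_r.$$
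By Lemma 1(a), $f\in[0,1]$.

*Reserved traffic.* In (1), scores above $q$ contribute $fBp$, and scores in $[p,q]$ contribute $(1-f)Bp$. Hence
$$\frac\Gamma B\sum_t\theta\chi(v_t)\le(1-f)+f\,\frac pq\le1-f+\delta.\tag{4}$$

*Contested traffic.* When request $t$ raises a slot from $z$ to $z'=v_t-s_t$, equation (2) gives $\Gamma y_t=1-z/z'$. Call this the cost of the raise. If $z<q<z'$, split the raise at $q$. This cannot lower its cost, because $1-z/z'\le(1-z/q)+(1-q/z')$.

The raises of one slot within $[p,q]$ cost at most $\ln(q/p)=\ln(1/\delta)$ in total. Let $Z_i$ be the sum of the successive values above $q$ taken by slot $i$. Applying Lemma 3 with $z_0=q$, the total cost of slot $i$ is at most
$$\ln\frac1\delta+\ln\Big(\frac2\delta+\frac{Z_i}q\Big)-\ln\kappa+2\delta.$$
This includes the case $Z_i=0$.

Each value counted in some $Z_i$ comes from its own request and is at most that request's score. Thus $\sum_iZ_i\le\sum_{h_r>q}h_r=fBp/a$. Average over the $B$ slots, using concavity of the logarithm and $a=\delta^3$:
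$$\frac\Gamma B\sum_ty_t\le\ln\Big(\frac2{\delta^2}+\frac fa\Big)-\ln\kappa+2\delta=\ln\frac1{\kappa a}+\ln(2\delta+f)+2\delta.$$
Adding (4) and using $\ln(2\delta+f)\le2\delta+f-1$ proves (3).

*Feasibility.* By (3), the budgets hold if $J(\Gamma)\ge\ln(d/\kappa)$, where
$$J(\Gamma)=\Gamma+\ln(\Gamma-1)-5\Big(\frac{\Gamma-1}d\Big)^{1/3}.$$
On $[2,d+1]$ we have $J'(\Gamma)\ge1-\frac{2}{3(\Gamma-1)}>0$. For large $d$,
$$J(\omega+2/\omega)-\ln\frac d\kappa\ \ge\ \frac2\omega-\frac1{\omega-1}-5\Big(\frac\omega d\Big)^{1/3}>0,$$
since $\omega\sim\ln d$. ∎

### Proposition 4

*Consider $d$ campaigns with a common profile of budget $B$, and a $\Gamma$-competitive algorithm. Let $g$ be a finite list of positive scores, and let $p>0$. Suppose that inputs $I_u$, for $u\in[p,\infty]$, have this profile and satisfy the following.*

1. *For each campaign, $I_\infty$ contains marked private requests whose scores form the list $g$.*
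2. *$I_u$ agrees with $I_\infty$ through the last marked request of score at most $u$.*
3. *Apart from the marked requests of score at most $u$, the requests of $I_u$ have maximum scores summing to at most $dBp/\Gamma$.*

*If the algorithm's expected allocation of marked requests in $I_\infty$ is at most $\mu dB$, then*
$$\mu\Gamma\ge\Lambda_g(p)-1,$$
*where $\Lambda_g$ is computed from $g$ and $B$. The value $\mu=1$ is always valid.*

**Proof.** Let $G(u)$ be the expected value collected in $I_\infty$ from marked requests of score at most $u$. By condition 2, the algorithm collects the same expected value from them in $I_u$. The optimum of $I_u$ is at least $dW_g(u)$. By condition 3,
$$\Gamma G(u)+dBp\ge dW_g(u).$$
Integrate against $u^{-2}\,du$ over $[p,\infty)$. A fraction $x$ of a marked request of score $v$ contributes at most $xv\int_v^\infty u^{-2}du=x$ to the integral of $G$. Hence $\Gamma\mu dB+dB\ge dB\Lambda_g(p)$. ∎

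The **standard family** for a list $g$ is defined as follows. In $I_u$, each entry at most $u$ appears as $d$ private requests, one per campaign, in nondecreasing order of score. Each remaining entry then appears as one shared request. With all private requests marked, this family satisfies conditions 1 and 2.

### Theorem 1

*(a) For $\beta=1/2$ and any $\Gamma\ge\max_j\gamma_j+4$, POPacing is feasible and $\Gamma$-competitive.*

*(b) For every profile, any $\Gamma$-competitive algorithm for $d$ campaigns with that profile has $\Gamma\ge\gamma-1$.*

*(c) Let $\lambda\ge1$, $\beta=1/2$ and $\Gamma\ge\max_j\gamma_j+4+\ln\lambda$. The ratio $\Gamma$ can be attained knowing only $\Gamma$, $d$, the budgets and one estimate $\hat p_j\in[p_j/\lambda,p_j]$ per campaign.*

**Proof.** (a) Here $a=\Gamma/(2d)\ge\gamma_j/(2d)$. Lemma 1(b) and (c) give $\Lambda_j(p_j)\le\gamma_j+\ln2\le\Gamma-3$. By Proposition 2,
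$$\sum_tx_{tj}\le B_j\Big(\frac1\Gamma+\frac{\Gamma-3}{\Gamma-2}\Big)\le B_j.$$
Proposition 1 gives the ratio.

(b) We may assume that $\Gamma\le\gamma$. Use the standard family for $g=h$, with $p=P(\Gamma/d)$. Lemma 1(a) gives condition 3. Hence $\Gamma\ge\Lambda(P(\Gamma/d))-1\ge\gamma-1$.

(c) Start ledger $j$ at $\hat p_j$. Reserve a fraction $\theta$ of each request of score at least $\hat p_j$ until the reserved value reaches $B_j\hat p_j/\Gamma$, taking a smaller fraction at the last step if necessary. By Lemma 1(a) and $\hat p_j\le p_j$, this value is reached. The proofs of Propositions 1 and 2 then apply with $\hat p_j$ in place of $p_j$. By Lemma 1(c),
$$\Lambda_j(\hat p_j)\le\gamma_j+\ln2+\ln\lambda\le\Gamma-3,$$
and we conclude as in (a). ∎

### Theorem 2

*Let $\Gamma^*(d)$ be the infimum of the ratios attainable on all profiles with overlap at most $d$. Then $\Gamma^*(d)\ge\omega$ for every $d\ge2$, and $\Gamma^*(d)\le\omega+2/\omega$ for $d\ge d_0$. The lower bound holds with $M=d$ and any prescribed common budget $B$. In particular,*
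$$\Gamma^*(d)=\ln d-\ln\ln d-\ln\kappa+o(1).$$

**Proof.** Propositions 1 and 3 give the upper bound.

For the lower bound, let $\Gamma\ge1$ be attainable. Take an admissible sequence $b$ with sum $S$, and choose $k$ with $b_k\le S/d$. Let $g$ contain $B$ copies of each of $b_0,\dots,b_k$. Use its standard family, with $p=\Gamma S/d\ge b_k$.

The shared requests have scores summing to at most $BS=dBp/\Gamma$, so condition 3 holds. Proposition 4 and Lemma 2(b) give
$$\Gamma+\ln\Gamma\ge\ln d-\ln\frac S{b_0}-D(b).$$
Optimizing over $b$ gives $\Gamma+\ln\Gamma\ge\ln(d/\kappa)$, that is, $\Gamma\ge\omega$. ∎

### Theorem 3

*Let $F$ be a distribution on $(0,\infty)$ with a density and a nondecreasing hazard rate. Suppose that $N\ge dB$ and $h_r=F^{-1}(1-\frac r{N+1})$. Then*
$$\gamma\le1+\ln\big(3\log_2(ed)\big).$$
*If $F$ is exponential and $N=dB$, then $\gamma\ge\ln\ln d-\ln\ln\ln d-O(1)$. Hence the optimal ratio over this class of profiles is $(1+o(1))\ln\ln d$.*

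**Proof.** *Upper bound.* We may assume that $\gamma\ge1$. Put $k=\lfloor dB/2\rfloor$, so that $k\ge\max\{B,dB/3\}$ and $(N+1)/k\ge2$. The definition of $P$ gives $P(\gamma/d)\ge h_k/3$.

The function $-\ln(1-F(v))$ is convex and vanishes at 0, so its ratio to $v$ is nondecreasing. For $r\le k$, this yields
$$h_r\le h_k\,\frac{\ln((N+1)/r)}{\ln((N+1)/k)}\le h_k\Big(1+\log_2\frac kr\Big)\le h_k\log_2\frac{dB}r.$$
Summing over $r\le B$ and using $B!\ge(B/e)^B$ gives $W\le Bh_k\log_2(ed)$. By Lemma 1(d),
$$\gamma\le\Lambda(h_k/3)\le1+\ln\big(3\log_2(ed)\big).$$

*Lower bound.* The index does not change when scores are rescaled, so take $h_r=\ln((N+1)/r)$. For $2\le u\le\ln d$, put $A=(N+1)e^{-u}$. Then $A\ge B$ and $2A\le N$. The interval $[A,2A]$ contains at least $B$ ranks, and their scores lie in $[u-\ln2,u]$. Thus $W(u)\ge B(u-\ln2)$. It follows that
$$\Lambda(p)\ge\ln\ln d-\ln p-1\qquad\text{for all }p\ge2,$$
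the case $p>\ln d$ being trivial.

Also $\sum_rh_r\le N+1\le2dB$, so $P(\gamma/d)\le2\gamma$. Therefore
$$\gamma\ge\Lambda(2\gamma+2)\ge\ln\ln d-\ln(2\gamma+2)-1,$$
which gives the stated bound. Theorem 1 converts both bounds on $\gamma$ into bounds on the ratio. ∎

### Theorem 4

*Let $K\ge1$ and $\sigma=\frac12\sqrt{d/K}$.*

*(a) For $d\ge d_0$, take $\Gamma=\max\{\omega+2/\omega,\sigma+1\}$ and $\beta=1/\Gamma$. Then POPacing is feasible and $\Gamma$-competitive, and it obeys the speed cap $K$ on every stationary input.*

*(b) Fix any $n_0$. An algorithm that is $\Gamma$-competitive on all stationary inputs with at least $n_0$ periods has $\Gamma\ge\omega-10$. If it obeys the cap, it also has $\Gamma\ge\sigma$.*

**Proof.** (a) Propositions 1 and 3 give everything except the cap. If $y_t>0$, then $v_t>p$ and
$$\Gamma y_t=1-\frac{m}{v_t-s_t}\le1-\frac p{v_t}\le\frac{v_t}{4p}.$$
By stationarity and Lemma 1(a), the scores above $p$ in one period sum to at most $Bp/(an)$. By stationarity and Proposition 2, the reserved traffic in one period is at most $B/(\Gamma n)$. Since $d/4=K\sigma^2\le K(\Gamma-1)^2$, the delivery in one period is at most
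$$\frac Bn\Big(\frac1\Gamma+\frac d{4\Gamma(\Gamma-1)}\Big)\le\frac Bn\cdot\frac{1+K(\Gamma-1)}\Gamma\le\frac{KB}n.$$

(b) Let $b_i=(i+1)^{-4}$, so that $D(b)\le8$ by Lemma 2(a). Choose $k$ with $b_k\le1/d$. Let $n\ge n_0$ be a multiple of $2((k+1)!)^2$, and put $B=n$. In every period, each of $d$ campaigns has $2(i+1)^2$ copies of the score $b_i$, for $0\le i\le k$.

Start the horizon with phases $k,k-1,\dots,0$, where phase $i$ lasts $n/(2(i+1)^2)$ periods. These lengths sum to less than $n$. In $I_u$, the copies of $b_i$ during phase $i$ are private and marked whenever $b_i\le u$. All other scores appear in shared requests.

In $I_\infty$, each campaign has exactly $B$ marked copies of each $b_i$, and they arrive in increasing order of score. In every $I_u$, the shared scores sum to at most $2n\sum_i(i+1)^{-2}\le4B$. Proposition 4 therefore applies with $p=4\Gamma/d\ge b_k$. With Lemma 2(b), it gives
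$$\Gamma+\ln\Gamma\ge\ln d-\ln4-8\ge\omega+\ln\omega-10.$$
Hence $\Gamma\ge\omega-10$.

For the last claim, give each of $d$ campaigns one score of 1 per period and a budget $B\le n$. Make the requests private in the first $B$ periods and shared afterwards. Then $\mathrm{OPT}\ge dB$, while the cap gives $\mathrm{ALG}\le dB\cdot KB/n+n$. Thus
$$\frac1\Gamma\le\frac{KB}n+\frac n{dB}.$$
Let $n\to\infty$ with $B/n\to(Kd)^{-1/2}$. The right side tends to $1/\sigma$. ∎

### Theorem 5

*Consider all profiles with $N_j\ge dB_j$, and require that every campaign always receive at least $(1-\varepsilon)B_j$ impressions. For $0<\varepsilon\le1$, the optimal ratio lies between*
$$\frac{\ln(1+\varepsilon d)}{8\varepsilon}\qquad\text{and}\qquad\min\Big\{d,\ \frac{4+\ln(1+\varepsilon d)}\varepsilon\Big\}.$$
*For $\varepsilon=0$, it equals $d$.*

**Proof.** *Upper bound.* The baseline of Section 6 gives $d$. For $\varepsilon>0$, put $\xi=\varepsilon d$ and run POPacing with
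$$\beta=\frac\varepsilon2,\qquad\Gamma=\frac{4+\ln(1+\xi)}\varepsilon.$$
Since $\theta N\ge(1-\varepsilon)B$, we can increase the weights $\chi$ of individual profile entries in advance, keeping them at most 1, until the reserved traffic is at least $(1-\varepsilon)B$. Each arriving score uses the weight of an unused entry of the same value. Both conclusions of Proposition 1 remain true, and the reserved traffic is at most $(1-\varepsilon)B+B/\Gamma$.

We have $a\ge\Gamma/(2d)\ge1/\xi$, so Lemma 1(d) gives $\Lambda(p)\le1+\ln(1+\xi)$. By Proposition 2,
$$\frac1B\sum_tx_t\le1-\varepsilon+\frac{2+\ln(1+\xi)}{\Gamma-2/\varepsilon}=1.$$

*Lower bound.* Take $d$ campaigns with $B=1$, and let $g=(1,\frac12,\dots,2^{1-k})$. Precede each input of the standard family by $d$ shared requests of score $\eta$, where $0<\eta\le2^{1-k}/d$.

All of $g$ might arrive shared, in which case only $k$ requests follow this prefix. The algorithm must therefore allocate at least $(1-\varepsilon)d-k$ during the prefix. At most $\xi+k$ units of budget remain for marked requests.

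If $\varepsilon=0$, take $k=1$. On $I_\infty$ we have $\mathrm{ALG}\le1+d\eta$ and $\mathrm{OPT}\ge d$. Letting $\eta\to0$ gives $\Gamma\ge d$.

Now let $\varepsilon>0$. The shared scores sum to at most 2, so Proposition 4 applies with $p=2\Gamma/d$ and $\mu=(\xi+k)/d$. Either $p>2^{1-k}$, or Lemma 2(b) gives $\Lambda_g(p)-1\ge(k-1)/2$. Hence
$$\frac\Gamma d\ge\min\Big\{2^{-k},\ \frac{k-1}{2(\xi+k)}\Big\}.$$

Choose $k=2+\lfloor\frac12\log_2(1+\xi)\rfloor$. Since $\ln(1+\xi)\le\xi/\sqrt{1+\xi}$,
$$2^{-k}\ge\frac1{4\sqrt{1+\xi}}\ge\frac{\ln(1+\xi)}{4\xi}.$$
Since $k\ge2$ and $k-1\ge\frac12\ln(1+\xi)$,
$$\frac{k-1}{2(\xi+k)}\ge\min\Big\{\frac{k-1}{4\xi},\ \frac18\Big\}\ge\frac{\ln(1+\xi)}{8\xi}.$$
Therefore $\Gamma\ge\ln(1+\varepsilon d)/(8\varepsilon)$. ∎
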